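# Expected Similarity Estimation beyond Hilbert Space: Constant Time and Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

The anomaly detector EXPoSE scores a query by its expected similarity to the normal data. Schneider, Ertel and Palm showed that for a bounded positive definite kernel, $O(\epsilon^{-2})$ samples determine all scores to accuracy $\epsilon$, whatever the size and dimension of the dataset. We ask how far this extends to similarities $\exp(-\|x-y\|)$ that are not positive definite. For vectors with the $\ell_p$ norm, constant time survives for every finite $p$, and the optimal sample size is $\Theta(\epsilon^{-\max\{2,p\}})$. For $d\times d$ matrices with the Schatten $p$-norm we find a trichotomy. At a small fixed accuracy, the sample size is *constant* for $p=2$, of order $\log d$ for $p=4$, and *larger than every power of $\log d$* for all other $p$. If $p$ is not an even integer, as for the trace norm, inverse polylogarithmic accuracy already requires $d^{1-\delta}$ samples. The lower bounds hold for every estimator. They come from storing locally decodable codes in singular values.

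## 1 Introduction

Given a distribution $\mathbb P$ of normal data and a similarity $k$, EXPected Similarity Estimation (EXPoSE) assigns to a query $y$ the score
$$\eta(y)=\int k(x,y)\,d\mathbb P(x).$$
Schneider, Ertel and Palm [SEP15] train this detector by stochastic gradient descent in the reproducing kernel Hilbert space of $k$. After $t$ steps their model has error $O(t^{-1/2})$ in the Hilbert norm, which controls the scores of all queries at once. The number of steps depends neither on the size of the dataset nor on its dimension. For the usual kernels this rate is optimal [TSM17].

The score itself needs no Hilbert space. It is common to substitute a distance suited to the data into an exponential, and the resulting similarity is often indefinite [HB04, FLH15]. Does a constant number of samples still give a model that is accurate everywhere?

We show that it does for every $\ell_p$ norm with $p<\infty$, and that it fails for every Schatten norm except the Frobenius norm. The two families have the same type and cotype [TJ74], so these invariants, which govern the estimation of linear functions, do not detect the difference.

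### 1.1 Contributions & Related Work

Let $V$ be a finite-dimensional real normed space, and let $k(x,y)=\exp(-\|x-y\|)$.

**Definition 1.** The *sample complexity* $T(V,\epsilon)$ is the least $t$ for which some estimator $\hat\eta$, given $t$ independent samples, satisfies
$$\sup_{y\in V}|\hat\eta(y)-\eta(y)|\le\epsilon$$
with probability at least $2/3$, for every distribution $\mathbb P$ on $V$.

Write $S_p^d$ for the real $d\times d$ matrices, normed by the $\ell_p$ norm of their singular values. We prove the following bounds for small $\epsilon$, up to constants depending on $p\in[1,\infty)$.

| Space | Sample complexity | Result |
|---|---|---|
| $\ell_p^d$, $p>2$ | $\min\{\epsilon^{-p},\ d^{1-2/p}\epsilon^{-2}\}$ | Theorem 1 |
| $S_4^d$ | between $\epsilon^{-2}\log d$ and $\epsilon^{-4}\log d$ | Theorem 2 |
| $S_p^d$, $p\notin\{2,4\}$ | at least $\epsilon^{-2}(\log d)^{c\log\log d/\log\log\log d}$ | Theorem 3 |
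| $S_p^d$, $p$ not an even integer | at least $\epsilon^{-2}d^{1-\delta}$ if $\epsilon\le(\log d)^{-3(p+1)/\delta}$ | Theorem 4 |

The standard bounds for comparison are $O(\epsilon^{-2})$ for positive definite similarities and the covering bound $O(\epsilon^{-2}\dim V)$. We are not aware of earlier versions of the four results.

The closest earlier work concerns locally decodable codes. Briët, Naor and Regev [BNR12] used them to show that certain tensor products fail cotype. Briët, Dvir and Gopi [BDG19] showed that such codes correspond to distributions over smooth functions whose mean is hard to approximate uniformly by sampling. The idea that codes obstruct uniform approximation is theirs. We show that the distance functions of Schatten norms contain this obstruction, and we determine the exponents at which it disappears. The codes we use are those of Efremenko [Efr12] and the Reed–Muller codes.

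Matrix blocks whose spectrum reveals a parity appear in streaming lower bounds [BS15, LW16], where even $p$ is also exceptional. Those results concern the memory needed to approximate a single norm. Here every sample is available in full.

There is also a qualitative precedent in Banach space theory. The spaces $L_p$ are stable [KM81], which rules out arbitrarily large shattered sets with a fixed gap, while noncommutative $L_p$ spaces are in general not stable [MN97].

## 2 Problem Description

If $k$ is positive definite and $k(x,x)=1$, the algorithm of [SEP15] never activates its projection, and its step size $1/t$ produces the scores
$$\eta_t(y)=\Big(1-\frac1t\Big)\eta_{t-1}(y)+\frac1t\,k(X_t,y)=\frac1t\sum_{i=1}^tk(X_i,y).$$
This recursion makes sense for any similarity. It attains all our upper bounds, while our lower bounds allow any estimator.

For one query fixed in advance, Hoeffding's inequality gives accuracy $\epsilon$ from $O(\epsilon^{-2})$ samples. What positive definiteness adds is uniformity. With feature map $\phi$,
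$$\mathbb E\sup_y|\eta_t(y)-\eta(y)|^2\le\mathbb E\Big\|\frac1t\sum_i\phi(X_i)-\mathbb E\phi(X)\Big\|^2\le\frac1t.\tag{1}$$
By Schoenberg's theorem [Sch38], (1) applies to $\ell_p^d$ for $1\le p\le2$. It also applies to $S_2^d$, which is Euclidean.

Since $\mathbb P$ is arbitrary, introducing a bandwidth would not change $T$. Throughout, $1\le p<\infty$. The letters $c,C,\epsilon_0$ denote positive constants that depend only on $p$ and may change between occurrences. The variables $\xi_1,\xi_2,\dots$ are independent uniform signs.

## 3 Uniform Approximation

This section gives one tool for upper bounds and one for lower bounds.

### 3.1 Localization

Let $B_V$ be the closed unit ball of $V$, and put
$$R_t(V,p)=\sup_{x_1,\dots,x_t\in B_V}\mathbb E\sup_{y\in B_V}\Big|\sum_{i=1}^t\xi_i\|x_i-y\|^p\Big|.$$
By Jensen's inequality, $R_t$ is nondecreasing in $t$. It controls the error even when data and queries are unbounded.

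**Proposition 1.** For every $V$, $p$ and $\mathbb P$,
$$\mathbb E\sup_{y\in V}|\eta_t(y)-\eta(y)|\le C\,\frac{R_t(V,p)+\sqrt t}{t}.$$

*Proof.* Let $g(u)=(1-u^p)_+$. Then
$$e^{-u}=\int_0^\infty g(u/a)\,\frac{a+p-1}{p}\,e^{-a}\,da,$$
because both sides have the same derivative and vanish at infinity. The weight is a probability density. By rescaling and symmetrization it therefore suffices to show, for arbitrary $x_1,\dots,x_t\in V$, that
$$\mathbb E\sup_{y\in V}|Z(y)|\le C(R_t+\sqrt t),\qquad Z(y)=\sum_i\xi_i\,g(\|x_i-y\|).$$

Let $I(y)=\{i:\|x_i-y\|<1\}$. If this set is empty, then $Z(y)=0$. For $l\ge0$, let $Y_l$ be the set of $y$ with $2^{-l-1}t<|I(y)|\le2^{-l}t$. Choose a maximal collection of centers $z\in Y_l$ whose sets $I(z)$ are pairwise disjoint. There are fewer than $2^{l+1}$ centers, and every point of $Y_l$ is within distance 2 of one of them. Put
$$Z_{l,z}=\sup\{|Z(y)|:y\in Y_l,\ \|y-z\|\le2\}.$$

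Only points with $\|x_i-z\|\le3$ contribute to $Z_{l,z}$. Translate by $-z$, divide by 3, and apply the contraction principle [LT91, Theorem 4.12] to $v\mapsto(1-3^pv)_+-1$. This gives
$$\mathbb EZ_{l,z}\le2\cdot3^pR_t+\sqrt t.$$

As a function of the signs, $Z_{l,z}$ is convex and $\sqrt{2^{-l}t}$-Lipschitz. Convex concentration [BLM13, Theorem 6.10] shows that it exceeds its mean by $u$ with probability at most $\exp(-2^lu^2/(8t))$. Hence
$$\sum_{l,z}\mathbb E(Z_{l,z}-\mathbb EZ_{l,z})_+^4\le C\sum_{l\ge0}2^{l+1}4^{-l}t^2\le Ct^2.$$
It follows that $\mathbb E\max_{l,z}Z_{l,z}\le\max_{l,z}\mathbb EZ_{l,z}+C\sqrt t$. ∎

The ball $B_V$ has $\delta$-nets of size $(3/\delta)^{\dim V}$, so Dudley's entropy bound gives $R_t(V,1)\le C\sqrt{t\dim V}$. This recovers the covering bound
$$T(V,\epsilon)\le C\epsilon^{-2}\dim V.\tag{2}$$

### 3.2 Shattering

**Definition 2.** For a fixed exponent $p$, the space $V$ *shatters $m$ points with gap $\gamma>0$* if there are points $x_1,\dots,x_m\in B_V$, queries $y_\sigma\in B_V$ for $\sigma\in\{0,1\}^m$, and numbers $a_0,a_1$ such that
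$$\|x_i-y_\sigma\|=a_{\sigma_i}\ \text{ for all }i,\sigma,\qquad|a_0^p-a_1^p|\ge\gamma.$$

**Proposition 2.** If $V$ shatters $m\ge2$ points with gap $\gamma$, then $T(V,\epsilon)\ge c\,m\gamma^2\epsilon^{-2}$ for all $\epsilon\le c\gamma$.

*Proof.* Since $a_0,a_1\in[0,2]$, we have $\gamma':=|e^{-a_0}-e^{-a_1}|\ge c\gamma$. If $\mathbb P$ is supported on the $x_i$, then
$$\eta(y_\sigma)=e^{-a_0}+(e^{-a_1}-e^{-a_0})\,\mathbb P\{x_i:\sigma_i=1\}.$$
For two such distributions, the largest difference of scores over the $y_\sigma$ is thus $\gamma'$ times their total variation distance.

Given an $\epsilon$-accurate $\hat\eta$, choose the distribution on the $x_i$ whose scores are uniformly closest to $\hat\eta$ on these queries. It is within total variation distance $2\epsilon/\gamma'$ of $\mathbb P$. Learning a distribution on $m\ge2$ points to total variation distance $\alpha$, with probability $2/3$, requires $\Omega(m/\alpha^2)$ samples when $\alpha$ is below an absolute constant (see [Can20]). ∎

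## 4 Sample Complexity of EXPoSE

We begin with vectors, where constant time survives, and then turn to matrices.

### 4.1 Vectors

**Theorem 1.** For $2<p<\infty$, $d\ge2$ and $\epsilon\le\epsilon_0$,
$$c\min\{\epsilon^{-p},d^{1-2/p}\epsilon^{-2}\}\le T(\ell_p^d,\epsilon)\le C\min\{\epsilon^{-p},d^{1-2/p}\epsilon^{-2}\}.$$

*Proof.* For the lower bound, let $2\le m\le d$. Take $x_i=e_i$ and $y_\sigma=m^{-1/p}\sum_{j\le m}(-1)^{\sigma_j}e_j$. These shatter $m$ points with gap
$$(1+m^{-1/p})^p-(1-m^{-1/p})^p\ge2m^{-1/p}.$$
Apply Proposition 2 with $m=\min\{d,\lfloor(c/\epsilon)^p\rfloor\}$.

For the upper bound, Proposition 1 and Markov's inequality reduce the claim to
$$R_t(\ell_p^d,p)\le C\min\{t^{1-1/p},\ d^{1/2-1/p}\sqrt t\}.\tag{3}$$
Fix $x_1,\dots,x_t$ in the unit ball, and define
$$G_j(u)=\sum_i\xi_i\big(|x_{ij}-u|^p-|x_{ij}|^p-|u|^p\big).$$
The terms $\sum_i\xi_i\|x_i\|^p$ and $\|y\|^p\sum_i\xi_i$ contribute at most $2\sqrt t$ to $R_t$. It remains to bound $\sum_j|G_j(y_j)|$ uniformly over $\|y\|\le1$. Since $G_j(0)=0$, every $\lambda>0$ gives
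$$\sum_j|G_j(y_j)|\le\lambda+\sum_j\int_{\mathbb R}\big(|G_j'(u)|-\lambda p|u|^{p-1}\big)_+\,du.\tag{4}$$

By the mean value theorem, the coefficient of $\xi_i$ in $G_j'(u)$ has absolute value at most $C(|x_{ij}|^{p-1}+|x_{ij}||u|^{p-2})$. Khintchine's inequality yields
$$\big(\mathbb E|G_j'(u)|^{p+1}\big)^{1/(p+1)}\le C(\alpha_j+\beta_j|u|^{p-2}),$$
where $\alpha_j=(\sum_i|x_{ij}|^{2p-2})^{1/2}$ and $\beta_j=(\sum_ix_{ij}^2)^{1/2}$.

Coordinates in which all $x_{ij}$ vanish can be ignored. For the others, put
$$u_j=\max\{(\alpha_j/\lambda)^{1/(p-1)},\ \beta_j/\lambda\}$$
and substitute $u=u_jv$. The moment bound becomes $C\lambda u_j^{p-1}(1+|v|^{p-2})$. For $|v|\le1$, the expected integrand in (4) is therefore at most $C\lambda u_j^{p-1}$. For $|v|>1$, the inequality $(z-a)_+\le z^{p+1}/a^p$ bounds it by
$$C\lambda u_j^{p-1}|v|^{(p+1)(p-2)-p(p-1)}=C\lambda u_j^{p-1}v^{-2}.$$
So the $j$th integral has expectation at most $C\lambda u_j^p$.

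Let $p'=p/(p-1)<2$ and choose $\lambda=\max\{\|\alpha\|_{p'},\sqrt t\}$. The triangle inequality in $\ell_{p/2}$ gives $\|\beta\|_p\le\sqrt t$. Hence $\sum_ju_j^p\le2$, and the right side of (4) has expectation at most $C\lambda$. Finally,
$$\|\alpha\|_{p'}^{p'}\le\sum_{i,j}|x_{ij}|^p\le t,\qquad\|\alpha\|_{p'}\le d^{1/2-1/p}\|\alpha\|_2\le d^{1/2-1/p}\sqrt t.$$
This proves (3). ∎

For $p\le2$, the same example with $m=2$ matches (1). Thus $\sup_dT(\ell_p^d,\epsilon)=\Theta(\epsilon^{-\max\{2,p\}})$ for every finite $p$.

### 4.2 Parities and Singular Values

The last proof treated one coordinate at a time. A matrix distance can instead depend on a product of several entries of the query.

**Definition 3.** A *parity system* of order $q$ and length $d$ for $m$ bits consists of vectors $b^\sigma\in\{\pm1\}^d$, indexed by $\sigma\in\{0,1\}^m$, and families $\mathcal M_1,\dots,\mathcal M_m$ with the following properties, for some integers $M\ge L\ge1$.

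1. Each $\mathcal M_i$ consists of $M$ pairwise disjoint $q$-element subsets of $\{1,\dots,d\}$.
2. For all $i$ and $\sigma$, exactly $\sigma_iL$ sets $E\in\mathcal M_i$ satisfy $\prod_{j\in E}b_j^\sigma=-1$.

Its *density* is $L/d$.

For $\zeta=\pm1$, put
$$h_q(\zeta)=\sum_{\omega\in\mathbb C:\ \omega^q=\zeta}|1-\omega|^p,\qquad\Delta_q(p)=h_q(1)-h_q(-1).$$

**Proposition 3.** Given such a parity system with $\Delta_q(p)\neq0$, the space $S_p^{d'}$ shatters $m$ points with gap $(L/d)|\Delta_q(p)|$, for every $d'\ge d$.

*Proof.* Let $B_\sigma=\operatorname{diag}(b^\sigma)$. Let $A_i$ permute the coordinates of each $E\in\mathcal M_i$ in a single cycle, and let it vanish on the remaining coordinates. Then $A_i-B_\sigma$ is block diagonal. Each uncovered coordinate contributes the singular value 1.

On a block $E$, the singular values are those of $I-B_\sigma A_i$. There $B_\sigma A_i$ is an orthogonal matrix with characteristic polynomial $z^q-\zeta$, where $\zeta=\prod_{j\in E}b_j^\sigma$. The singular values of the block are therefore $|1-\omega|$ with $\omega^q=\zeta$. Summing over blocks,
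$$\|A_i-B_\sigma\|_p^p=(d-qM)+Mh_q(1)-\sigma_iL\,\Delta_q(p).$$
Take $x_i=d^{-1/p}A_i$ and $y_\sigma=d^{-1/p}B_\sigma$, padded with zeros to size $d'$. ∎

The next proposition explains where the exceptional exponents come from.

**Proposition 4.**

1. $\Delta_2(p)=0$ if and only if $p=2$.
2. $\Delta_3(p)=0$ if and only if $p\in\{2,4\}$.
3. If $p$ is not an even integer, then $|\Delta_q(p)|\ge c\,q^{-p}$ for all $q>p/2$.

*Proof.* The first claim follows from $\Delta_2(p)=2^p-2^{1+p/2}$.

For $q=3$, the two lists of singular values are $(0,\sqrt3,\sqrt3)$ and $(1,1,2)$. Hence
$$\Delta_3(p)=2\cdot3^{p/2}-2^p-2.$$
This vanishes at 2 and 4. The function $3^{-p/2}\Delta_3(p)$ is strictly concave, so it has no other zero.

For the last claim we use the classical Fourier coefficients of $\theta\mapsto|1-e^{\mathrm i\theta}|^p$:
$$f_j=\frac{(-1)^j\,\Gamma(p+1)}{\Gamma(p/2+j+1)\,\Gamma(p/2-j+1)}.$$
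For $j>p/2$, the reflection formula gives
$$f_j=-\frac{\Gamma(p+1)\sin(\pi p/2)}{\pi}\cdot\frac{\Gamma(j-p/2)}{\Gamma(j+p/2+1)}.$$
These coefficients have a common sign and magnitude of order $j^{-p-1}$. In particular, the Fourier series converges absolutely. Summing it over the $q$th roots of $1$ and of $-1$ gives
$$\Delta_q(p)=4q\sum_{j\ge1\text{ odd}}f_{jq}.$$
Thus $|\Delta_q(p)|\ge4q|f_q|\ge c\,q^{-p}$. ∎

### 4.3 The Schatten 4-Norm

The Schatten 4-norm distinguishes parities of pairs but not of triples. Pairs turn out to account for its entire dependence on the dimension.

**Theorem 2.** For $d\ge4$ and $\epsilon\le\epsilon_0$,
$$c\,\epsilon^{-2}\log d\le T(S_4^d,\epsilon)\le C\epsilon^{-4}\log d.$$

*Proof.* For the lower bound, let $m=\lfloor\log_2d\rfloor$. Index coordinates by $z\in\mathbb F_2^m$, put $b_z^\sigma=(-1)^{\langle\sigma,z\rangle}$, and let $\mathcal M_i$ consist of the pairs $\{z,z+e_i\}$. This is a parity system of order 2 and density $1/2$. Apply Propositions 2–4.

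For the upper bound, it suffices by Proposition 1 to prove
$$R_t(S_4^d,4)\le Ct^{3/4}(\log d)^{1/4}.$$
The map $A\mapsto2^{-1/4}\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$ is a linear isometry. We may therefore assume that the data $A_i$ and the query $B$ are symmetric matrices of size $D=2d$ with norm at most 1. Expand
$$\operatorname{tr}(A-B)^4=\operatorname{tr}A^4+\operatorname{tr}B^4-4\operatorname{tr}A^3B-4\operatorname{tr}AB^3+4\operatorname{tr}A^2B^2+2\operatorname{tr}ABAB.$$
The first two terms contribute at most $\sqrt t$ each. For the next three, we use the type inequality [TJ74]: if all $\|Z_i\|_r\le1$, then
$$\mathbb E\Big\|\sum_i\xi_iZ_i\Big\|_r\le C_r\,t^{1/\min\{r,2\}}.$$
Apply it to $A_i^3$, $A_i$ and $A_i^2$ with $r=4/3$, $4$ and $2$ respectively. By Hölder's inequality, these terms contribute at most $Ct^{3/4}$.

We handle the last term by complex interpolation. For symmetric $A$, let $A^{(z)}=\operatorname{sgn}(A)|A|^{2z}$, defined as zero on the kernel of $A$. The function
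$$F(z)=\sum_i\xi_i\operatorname{tr}\big(A_i^{(z)}B^{(1-z)}A_i^{(z)}B^{(1-z)}\big)$$
is entire and bounded on the strip $0\le\operatorname{Re}z\le1$. The sum we need is $F(1/2)$.

If $\operatorname{Re}z=1$, then $\|A_i^{(z)}\|_2\le1$ and $B^{(1-z)}$ is a contraction. Hence $|F(z)|\le t$.

If $z=\mathrm i\theta$, then each $A_i^{(z)}$ is a contraction and $\|B^{(1-z)}\|_2\le1$. Hence $|F(\mathrm i\theta)|\le\|K_\theta\|$, where
$$K_\theta(W)=\sum_i\xi_i\,A_i^{(\mathrm i\theta)}WA_i^{(\mathrm i\theta)}$$
acts on the $D^2$-dimensional Hilbert space of complex matrices. This operator does not depend on $B$. It is a randomly signed sum of $t$ contractions, so the matrix Khintchine inequality [Tro15, Theorem 4.1.1] gives $\mathbb E\|K_\theta\|\le\sqrt{2t\log(2D^2)}$.

Hirschman's three-lines inequality [Gra14, Lemma 1.3.8] states that
$$\log|F(1/2)|\le\frac12\int_{\mathbb R}\big(\log|F(\mathrm i\theta)|+\log|F(1+\mathrm i\theta)|\big)\frac{d\theta}{\cosh\pi\theta}.$$
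The weight $1/\cosh\pi\theta$ is a probability density. Two applications of Jensen's inequality now give
$$\mathbb E\sup_B|F(1/2)|\le\Big(t\int_{\mathbb R}\mathbb E\|K_\theta\|\frac{d\theta}{\cosh\pi\theta}\Big)^{1/2}\le t^{3/4}\big(2\log(2D^2)\big)^{1/4}.\qquad∎$$

The exponent 4 of $1/\epsilon$ cannot be lowered. Diagonal matrices form a copy of $\ell_4^d$, and Theorem 1 applies with $d=\lceil\epsilon^{-4}\rceil$.

### 4.4 All Other Schatten Norms

Parity systems of higher order can hold many more bits. We obtain them from codes over larger fields.

**Proposition 5.** Let $\mathbb F$ be a finite field of characteristic 2 and $\Omega$ a finite set. Suppose we are given functions $f_\sigma:\Omega\to\mathbb F$ for $\sigma\in\{0,1\}^m$, coefficients $a_1,\dots,a_q\in\mathbb F$, and permutations $\pi_{i,l}$ of $\Omega$ such that, for all $i,\sigma,z$,
$$\sum_{l=1}^qa_lf_\sigma(\pi_{i,l}(z))=0\quad\Longleftrightarrow\quad\sigma_i=0.\tag{5}$$
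Then there is a parity system for $m$ bits with order $q$, length $q|\Omega||\mathbb F|$ and density $1/(2q)$.

*Proof.* Let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be the field trace. Index coordinates by $(l,z,w)\in\{1,\dots,q\}\times\Omega\times\mathbb F$, and set
$$b^\sigma_{l,z,w}=(-1)^{\operatorname{Tr}(wa_lf_\sigma(z))}.$$
Let $\mathcal M_i$ consist of the sets $\{(l,\pi_{i,l}(z),w):1\le l\le q\}$, one for each pair $(z,w)$. They partition the coordinates.

The product over such a set is $(-1)^{\operatorname{Tr}(ws)}$, where $s$ is the sum in (5). If $\sigma_i=0$, every product is 1. If $\sigma_i=1$, then for each $z$ exactly half of the values of $w$ give $-1$. ∎

We now prove the two main lower bounds.

**Theorem 3.** Let $p\notin\{2,4\}$. For $\epsilon\le\epsilon_0$ and all sufficiently large $d$,
$$T(S_p^d,\epsilon)\ge\epsilon^{-2}\exp\Big(c\,\frac{(\log\log d)^2}{\log\log\log d}\Big).$$

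*Proof.* We use the two published ingredients of Efremenko's three-query code. Let $J=\{1,147,365\}\subset\mathbb Z_{511}$. These are the nonzero residues that equal 0 or 1 modulo each of 7 and 73.

- For all large $h$, there are $m\ge\exp(c(\log h)^2/\log\log h)$ vectors $u_i\in\mathbb Z_{511}^h$ with $\langle u_i,u_i\rangle=0$ and $\langle u_i,u_j\rangle\in J$ for $i\ne j$ ([Gro00], as stated in [Efr12]).
- There are an element $\tau\in\mathbb F_{512}$ of order 511 and a polynomial $H(X)=\sum_{l=1}^3a_lX^{s_l}$ over $\mathbb F_{512}$ with $H(1)=1$ and $H(\tau^j)=0$ for all $j\in J$ [Efr12].

Take $\Omega=\mathbb Z_{511}^h$, $f_\sigma(z)=\sum_j\sigma_j\tau^{\langle u_j,z\rangle}$ and $\pi_{i,l}(z)=z+s_lu_i$. Then
$$\sum_{l=1}^3a_lf_\sigma(z+s_lu_i)=\sum_j\sigma_j\tau^{\langle u_j,z\rangle}H\big(\tau^{\langle u_j,u_i\rangle}\big)=\sigma_i\tau^{\langle u_i,z\rangle}.$$
So (5) holds, and we obtain a parity system of order 3, density $1/6$ and length $1536\cdot511^h$.

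Choose the largest $h$ for which this length is at most $d$, so that $h$ has order $\log d$. By Propositions 3 and 4, $S_p^d$ shatters $m$ points with the constant gap $|\Delta_3(p)|/6>0$. Proposition 2 completes the proof. ∎

**Theorem 4.** Suppose that $p$ is not an even integer, and let $0<\delta<1$. For all $d\ge d_0(p,\delta)$ and all $\epsilon\le(\log d)^{-3(p+1)/\delta}$,
$$T(S_p^d,\epsilon)\ge d^{1-\delta}\epsilon^{-2}.$$

*Proof.* Let $Q$ be a power of 2 between $(\log d)^{2/\delta}$ and $2(\log d)^{2/\delta}$. Put
$$v=\lfloor\log d/\log Q\rfloor-2,\qquad\Omega=\mathbb F_Q^v.$$
For large $d$ we have $2\le v\le Q^{\delta/2}$ and $Q^{v+2}\le d\le Q^{v+3}$. The polynomials of total degree at most $Q-2$ form a space of functions on $\Omega$ of dimension
$$m=\binom{Q-2+v}{v}\ge(Q/v)^v\ge(d/Q^3)^{1-\delta/2}.$$
Their values can therefore be prescribed freely at some $m$ points $z_1,\dots,z_m$. Choose $f_\sigma$ with $f_\sigma(z_i)=\sigma_i$ for all $i$.

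A univariate polynomial of degree at most $Q-2$ sums to zero over $\mathbb F_Q$. In characteristic 2 this gives
$$\sum_{\lambda\in\mathbb F_Q\setminus\{0\}}f_\sigma(z_i+\lambda z)=f_\sigma(z_i)=\sigma_i\qquad\text{for all }z\in\Omega.$$
Each map $z\mapsto z_i+\lambda z$ is a permutation. Proposition 5 thus gives a parity system of order $q=Q-1$, density $1/(2q)$ and length at most $d$.

By Propositions 3 and 4, $S_p^d$ shatters $m$ points with gap $\gamma\ge c\,Q^{-p-1}$. For large $d$, our assumption on $\epsilon$ puts it in the range of Proposition 2. Since $Q$ is polylogarithmic in $d$, we also have $c\,m\gamma^2\ge d^{1-\delta}$. ∎

## 5 Discussion

### 5.1 Covariance Matrices and Quantum States

The lower bounds persist for positive semidefinite data. In Proposition 3, replace each $A\in\{A_i,B_\sigma\}$ by
$$(2d)^{-1/p}\begin{pmatrix}I&A\\A^\top&I\end{pmatrix}.$$
These matrices are positive semidefinite because $A$ is a contraction, and their distances equal those of the $x_i$ and $y_\sigma$.

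For $p=1$ they have trace one, so they are density matrices. By Theorem 4, trace-distance scores for an ensemble of $N$-qubit states can require $2^{(1-\delta)N}$ sample states at accuracy $1/\operatorname{poly}(N)$. This holds even though each sample is given as a complete matrix.

### 5.2 Choosing the Samples

Selecting a subset after reading the whole dataset does not remove the dependence on the dimension. Let $\mathbb P$ be uniform on $m$ shattered points, and retain at most $m/2$ of them. Compare the queries indexed by $\sigma=0$ and by the indicator of the discarded points. They have identical similarities to every retained point, while their true scores differ by at least $c\gamma$. Any model computed from the retained similarities, including any weighted average, therefore has error at least $c\gamma/2$.

### 5.3 The Remaining Gap

For $p\notin\{2,4\}$ our lower bounds do not match the upper bound $O(d^2\epsilon^{-2})$ from (2). A strong upper bound would have consequences in coding theory.

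Consider a binary linear code of dimension $m\ge2$ and length $d$ that is locally decodable with three queries, with constant error tolerance and constant advantage. For some constant $\kappa>0$, each message bit is the sum over each of at least $\kappa d$ disjoint sets of at most three coordinates [KT00, GKST06].

**Corollary 1.** If $p\notin\{2,4\}$, every such code satisfies $m\le C\,T(S_p^{3d},c\kappa)$.

*Proof.* Keep $\lceil\kappa d\rceil$ sets for each bit. Append $2d$ coordinates that are always zero, and use them to enlarge these sets to disjoint triples. Writing the codewords with signs gives a parity system of order 3 and density at least $\kappa/3$. Apply Propositions 2–4. ∎

Thus a bound $T(S_p^d,\epsilon)\le C(\epsilon)\,d^{\theta}$, for even one such $p$, would force these codes to have length $\Omega(m^{1/\theta})$. Any $\theta<1/3$ would exceed the near-cubic lower bound of [AGKM23].

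## 6 Conclusion

The constant-time guarantee for EXPoSE extends beyond positive definite kernels. It holds in every $\ell_p$ with $p<\infty$, where the running average is optimal up to constants. Among Schatten norms it holds only for $p=2$. The sample size is logarithmic in the dimension for $p=4$, and it is not polylogarithmic for any other $p$. The two exceptional exponents are the solutions of $2\cdot3^{p/2}=2^p+2$.

We leave open the exact joint dependence on $d$ and $\epsilon$ for $p=4$. We also do not know whether the trace norm requires $d^{\Omega(1)}$ samples at constant accuracy.

## References

[AGKM23] O. Alrabiah, V. Guruswami, P. Kothari, P. Manohar. A near-cubic lower bound for 3-query locally decodable codes from semirandom CSP refutation. STOC, 2023.

[BDG19] J. Briët, Z. Dvir, S. Gopi. Outlaw distributions and locally decodable codes. *Theory of Computing* 15, 2019.

[BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

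[BNR12] J. Briët, A. Naor, O. Regev. Locally decodable codes and the failure of cotype for projective tensor products. *Electron. Res. Announc. Math. Sci.* 19, 2012.

[BS15] M. Bury, C. Schwiegelshohn. Sublinear estimation of weighted matchings in dynamic data streams. ESA, 2015.

[Can20] C. Canonne. A short note on learning discrete distributions. arXiv:2002.11457, 2020.

[Efr12] K. Efremenko. 3-query locally decodable codes of subexponential length. *SIAM J. Comput.* 41, 2012.

[FLH15] A. Feragen, F. Lauze, S. Hauberg. Geodesic exponential kernels: when curvature and linearity conflict. CVPR, 2015.

[GKST06] O. Goldreich, H. Karloff, L. Schulman, L. Trevisan. Lower bounds for linear locally decodable codes and private information retrieval. *Comput. Complexity* 15, 2006.

[Gra14] L. Grafakos. *Classical Fourier Analysis*, 3rd ed. Springer, 2014.

[Gro00] V. Grolmusz. Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. *Combinatorica* 20, 2000.

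[HB04] B. Haasdonk, C. Bahlmann. Learning with distance substitution kernels. DAGM, 2004.

[KM81] J.-L. Krivine, B. Maurey. Espaces de Banach stables. *Israel J. Math.* 39, 1981.

[KT00] J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. STOC, 2000.

[LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[LW16] Y. Li, D. Woodruff. On approximating functions of the singular values in a stream. STOC, 2016.

[MN97] J. L. Marcolino Nhany. La stabilité des espaces $L^p$ non-commutatifs. *Math. Scand.* 81, 1997.

[Sch38] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44, 1938.

[SEP15] M. Schneider, W. Ertel, G. Palm. Constant time EXPected Similarity Estimation using stochastic optimization. arXiv:1511.05371, 2015.

[TJ74] N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$. *Studia Math.* 50, 1974.

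[Tro15] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

[TSM17] I. Tolstikhin, B. Sriperumbudur, K. Muandet. Minimax estimation of kernel mean embeddings. *JMLR* 18, 2017.
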